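# Memory cost of quantum resource testing: a sharp worst-case threshold at $\log_2 n$ qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum resource testing one must tell $n$ copies of a state $\rho$ from an arbitrary, possibly correlated, free state. For finite-dimensional theories obeying the Brandão–Plenio axioms, the generalised quantum Stein's lemma identifies the optimal type II error exponent as the regularised relative entropy $D^\infty(\rho\|\mathcal F)$. We ask how much quantum memory is needed to approach this exponent when the copies arrive one after another and classical memory is free. For the ordinary quantum Stein's lemma, an amount independent of $n$ suffices. We show that for the generalised lemma the worst-case answer is $\log_2 n+O(1)$ qubits. (a) In every such theory, including entanglement and magic, each exponent below $D^\infty(\rho\|\mathcal F)$ is achieved with $\log_2 n+O(1)$ qubits. (b) For every $\eta>0$ we construct a theory and a pure state for which $\log_2 n-O(1)$ qubits achieve at most a fraction $\eta$ of the optimal exponent. This remains true if the copies are measured jointly in batches whose length is a small multiple of $n$. The constants depend on the theory, the state and the target exponent.

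## I. Introduction

A device that certifies a quantum source must reject every resourceless state the source might emit, including states correlated across many rounds. The generalised quantum Stein's lemma (GQSL) determines how fast the probability of a mistaken certification can decay. It was formulated by Brandão and Plenio [1] and, after a gap was found [2], proved by Hayashi and Yamasaki [3] and by Lami [4]. Grinko and Lami [5] then obtained a finite-copy version, bounded the sample complexity, and showed that the other error can be made exponentially small at a vanishing cost in rate. Further work covers imperfect or unknown null states [6–8] and von Neumann algebras [9].

These results count copies and place no limit on the measurement. A real source emits its copies in sequence, and the tester must either measure them or store them. For the ordinary quantum Stein's lemma this is harmless. Hiai and Petz [10] showed that any exponent below the optimum is reached by measuring blocks of a fixed size and processing the outcomes classically. Related arguments give composite Stein's lemmas under compatibility conditions that go beyond the Brandão–Plenio axioms [11, 12]. This suggests three questions about the GQSL itself:

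- (a) Can its exponent be approached by measuring the copies in blocks?
- (b) If not, how many qubits must be carried from one copy to the next?
- (c) What happens to the sample complexity when fewer qubits are available?

The closest earlier result is an upper bound. Any permutation-invariant test on $n$ systems of dimension $d$ can be run sequentially with $O(d^2\log n)$ qubits, by means of the Schur transform [13, 14]. Lower bounds on quantum memory are known for learning and property testing [15, 16], but they concern growing $d$. We know of no earlier result showing that a fixed testing problem needs a quantum memory growing with $n$ merely to approach its Stein exponent.

We answer all three questions for the class of theories obeying the Brandão–Plenio axioms. The answer to (a) is no: in some theories, block measurements lose an arbitrarily large fraction of the exponent, however large the fixed block size is. The worst-case answer to (b) is $\log_2 n+O(1)$, with leading coefficient one whatever the dimension. As for (c), the sample complexity below this threshold can be larger by any prescribed factor.

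## II. Quantum resource theories

### A. General formalism

Let $\mathcal H$ have finite dimension $d$. A resource theory specifies sets $\mathcal F_n$ of ***free states*** on $\mathcal H^{\otimes n}$. We always assume the Brandão–Plenio axioms [1]:

1. Each $\mathcal F_n$ is convex and closed.
2. $\mathcal F_1$ contains a full-rank state $\sigma_0$.
3. Marginals of free states are free.
4. Tensor products of free states are free.
5. Permuting the copies of a free state gives a free state.

Entropies and exponents are measured in nats. With $D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$, set
$$D^\infty(\rho\|\mathcal F)=\lim_{n\to\infty}\frac1n\min_{\sigma\in\mathcal F_n}D(\rho^{\otimes n}\|\sigma).$$

### B. Quantum resource testing

A test is an operator $0\le T\le\mathbb 1$ on $\mathcal H^{\otimes n}$, associated with accepting the hypothesis $\rho^{\otimes n}$. Its type I and type II errors are
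$$\alpha(T)=1-\operatorname{Tr}\rho^{\otimes n}T,\qquad \beta(T)=\max_{\sigma\in\mathcal F_n}\operatorname{Tr}\sigma T .$$
The GQSL says that the best decay exponent of $\beta$, at any fixed bound $\varepsilon\in(0,1)$ on $\alpha$, is $D^\infty(\rho\|\mathcal F)$.

### C. Testers with limited memory

A ***$(B,\ell)$-tester*** receives the copies in consecutive batches, whose lengths are fixed in advance and are at most $\ell$. It applies an arbitrary quantum instrument to each batch together with its memory. It keeps the classical outcome and a quantum system of dimension at most $B$. Each instrument may depend on $n$ and on all earlier outcomes. After the last batch it accepts or rejects.

Classical storage and computation are unrestricted. A $(B,1)$-tester thus processes one copy at a time with $\log_2B$ qubits of memory. A $(1,\ell)$-tester performs adaptive block measurements.

## III. Results

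Our first result bounds the memory that any resource theory can require.

**Theorem 1 (GQSL with $\log_2n+O(1)$ qubits).** *Let $\mathcal F$ obey the Brandão–Plenio axioms, let $\rho$ be a state, and let $0<r<D^\infty(\rho\|\mathcal F)$. There are $C,s>0$ such that, for all sufficiently large $n$, some $(Cn,1)$-tester has*
$$\alpha\le e^{-sn},\qquad \beta\le e^{-rn}.$$

The tester is an interferometer with $O(n)$ arms. In each arm one fixed filter acts on successive blocks of constant size. The only quantum information that outlives a block is the label of the arm.

The second result shows that a memory dimension linear in $n$ cannot be avoided.

**Theorem 2 (Collapse below the threshold).** *For every $\eta>0$ there are a finite-dimensional theory $\mathcal F$ obeying the Brandão–Plenio axioms, a pure state $\psi$ with $D^\infty(\psi\|\mathcal F)>0$, and $c>0$ with the following property. For all sufficiently large $n$, every $(cn,cn)$-tester with $\alpha\le1-e^{-cn}$ has*
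$$\beta\ge e^{-\eta\, n\,D^\infty(\psi\|\mathcal F)}.$$

The theory is fixed before $n$ grows. In it, a change of the memory by a constant number of qubits takes the exponent from an $\eta$ fraction of the optimum to nearly all of it. The case $B=1$ answers question (a). In particular, the GQSL cannot be proved in general by measuring blocks and applying a classical Stein's lemma to the outcomes.

For question (c), let $N^B_{\varepsilon,\delta}$ be the least $n$ for which a $(B,1)$-tester has $\alpha\le\varepsilon$ and $\beta\le\delta$.

**Theorem 3 (Sample complexity with limited memory).** *Fix $\varepsilon\in(0,1)$ and $\eta>0$.*

*(i) Under the Brandão–Plenio axioms, if $D^\infty(\rho\|\mathcal F)>0$, there is $C'$ such that for all sufficiently small $\delta$,*
$$B\ge C'\ln\tfrac1\delta\quad\Longrightarrow\quad N^B_{\varepsilon,\delta}\le(1+\eta)\,\frac{\ln(1/\delta)}{D^\infty(\rho\|\mathcal F)} .$$

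*(ii) For the theory and state of Theorem 2, there is $c'>0$ such that for all sufficiently small $\delta$,*
$$B\le c'\ln\tfrac1\delta\quad\Longrightarrow\quad N^B_{\varepsilon,\delta}\ge\frac1\eta\,\frac{\ln(1/\delta)}{D^\infty(\psi\|\mathcal F)} .$$

## IV. Discussion

The generalised and the ordinary quantum Stein's lemmas have similar statements, but they make different demands on the measuring device.

The intuition behind Theorem 2 is the following. In our example, a good test checks that the total energy is high and that all copies have the same phase. On the whole sequence these checks are compatible. A tester with a small memory, however, cannot check the total energy sharply without losing the relative phases of distant parts of the sequence, much like parties who lack a shared phase reference [17]. The source can then fool it with states of Laughlin type [18], in which the members of a group avoid having equal phases.

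The tool that makes this rigorous is a mean-value inequality for holomorphic kernels of finite rank (Lemma S4). It uses the classical Wronskian solution of the Toda chain [19]. The idea of handling finite rank through Wronskians is familiar from Roth's lemma [20].

Theorem 1 relies on the exponentially small type I error established in [5]. We convert it into a statement about polynomial hulls, by a spectral radius argument of the kind used by Harvey and Lawson [21]; a closely related result on submultiplicative norms is due to Finski [22]. Poletsky's analytic discs [23, 24] then give a short linear combination of tensor powers, which we implement by the standard interferometric method [25].

The theories in Theorem 2 are built for the purpose, and their dimension is very large. We do not know whether entanglement or magic testing needs a growing memory. Theorem 1 does apply to both, but its constants are not explicit.

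---

# Supplementary Information

## S.I. The setup

### A. Conventions and imported results

We write $S=-\operatorname{Tr}\rho\ln\rho$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the Hilbert–Schmidt and operator norms. For operators $V$ on $\mathcal H^{\otimes n}$ and $X$ on $\mathcal H$, define
$$\|V\|_{\mathcal F}=\max_{\sigma\in\mathcal F_n}\|\sigma^{1/2}V\|_2,\qquad \gamma(X)=\sup_{n\ge1}\|X^{\otimes n}\|_{\mathcal F}^{1/n}.$$
The first expression is a norm, by Axioms 2 and 4.

Besides textbook facts, we use two results.

**(F1)** [5, Theorem 2(i)]. Under the Brandão–Plenio axioms, for every $r<D^\infty(\rho\|\mathcal F)$ there are $s>0$ and tests $T_n$ with $\alpha(T_n)\le e^{-sn}$ and $\beta(T_n)\le e^{-rn}$ for all large $n$.

**(F2)** [24, Theorem 5.3]. Let $K\subset\mathbb C^N$ be compact, connected and invariant under multiplication by $e^{it}$, $t\in\mathbb R$. Suppose $|p(x)|\le\max_K|p|$ for every holomorphic polynomial $p$. Then there are maps $f_j$ from the closed unit disc to $\mathbb C^N$, continuous and holomorphic inside, with $f_j(0)=x$ and $\max_{|z|=1}\operatorname{dist}(f_j(z),K)\to0$.

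### B. A theory defined by a circle of witnesses

Let $\mathcal H$ have orthonormal basis $|0\rangle,\dots,|L\rangle$, so that $d=L+1$, and let $Z>1$. Put
$$|\chi_z\rangle=\sum_{x=0}^Lz^x|x\rangle,\qquad|\psi\rangle=d^{-1/2}|\chi_1\rangle .$$
We declare $\sigma$ free if its marginal on every nonempty set $A$ of copies satisfies
$$\langle\chi_z^{\otimes|A|}|\sigma_A|\chi_z^{\otimes|A|}\rangle\le2^{|A|}\qquad\text{whenever }|z|=Z.\tag{S1}$$

Identify a vector $\xi=\sum_x\xi_x|x_1\dots x_n\rangle$ with the polynomial $\sum_x\xi_x\,y^x$, where $y^x=y_1^{x_1}\cdots y_n^{x_n}$. Let $\mathcal V_n(w)$ consist of those $\xi$ for which, for every set $A$, substituting $y_i=z$ for all $i\in A$ gives a polynomial of degree at most $w$ in $z$. This is a permutation-invariant linear subspace, and
$$\mathcal V_n(w)\otimes\mathcal V_{n'}(w')\subseteq\mathcal V_{n+n'}(w+w'),\qquad\mathcal V_n(nL)=\mathcal H^{\otimes n}.\tag{S2}$$
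We denote its orthogonal projector by $\Pi_n(w)$.

### C. Tilts and random phases

Fix $\mu\in(0,1/32]$ and put $k=\lceil62/\mu^3\rceil$. Define
$$g(x)=e^{k(x/L-1)},\qquad G=\sum_{x=0}^Lg(x)|x\rangle\langle x| ,$$
so that $0\le G\le\mathbb 1$ on one copy. On several copies, $G$ denotes the sum of the single-copy operators, and $G(x)=\sum_jg(x_j)$. Set
$$\mathcal W_t=e^{tG}\,\mathcal V_k(\mu kL)\subseteq\mathcal H^{\otimes k}.$$

A level $x$ is *low* if $x<L/k$, *high* if $x>L-L/k$, and *middle* otherwise. A string of $k$ levels is *good* if at most $\mu k-2$ of its entries are high.

Given $R>0$, let $z_1,\dots,z_k$ be independent and uniform on the disc $|z|\le R$. Define a random vector $\omega\in\mathbb C^k$ by
$$\omega_j=\sum_{l\ge j}z_l+\sum_{l<j}\bar z_l=\zeta+i\vartheta_j .\tag{S3}$$
Its coordinates share the real part $\zeta=\sum_l\operatorname{Re}z_l$, and $|\zeta|\le kR$. For $a\in\mathcal H^{\otimes k}$, write
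$$a(\vartheta)=(e^{-i\vartheta_1G}\otimes\dots\otimes e^{-i\vartheta_kG})\,a .$$

## S.II. Main results: technical statements and proofs

Theorem 1 rests on Lemma S2. Theorem 2 follows from Proposition S1 and Lemma S3, and the proposition rests on Lemmas S4 and S5. The four lemmas are proved in Section S.III, independently of this section.

### A. The interferometric tester

*Proof of Theorem 1.* Choose $r'$ with $r<r'<D^\infty(\rho\|\mathcal F)$, and put $\Delta=(r'-r)/2$. Let $X(z)$ and $\theta<1$ be given by Lemma S2 for the rate $r'$.

Put $N=n\deg X+1$ and $X_j=X(e^{2\pi ij/N})$ for $1\le j\le N$. The polynomial $X(z)^{\otimes n}$ has degree less than $N$, so $\sqrt\rho^{\,\otimes n}=\frac1N\sum_jX_j^{\otimes n}$. With $\mathcal J=\{j:\|X_j\|_2\le\theta\}$, define
$$V=\sqrt\rho^{\,\otimes n}-\frac1N\sum_{j\in\mathcal J}X_j^{\otimes n}=\frac1N\sum_{j\notin\mathcal J}X_j^{\otimes n}.$$
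The second expression and Lemma S2 give
$$\max_{\sigma\in\mathcal F_n}\operatorname{Tr}\sigma VV^\dagger=\|V\|_{\mathcal F}^2\le e^{-n(r'+S)}.\tag{S4}$$
The tester will implement the first expression.

*The filters.* On a block of $b$ copies, let $P_o$ run over the nonzero products of two commuting projectors: a spectral projector of $\rho^{\otimes b}$ with eigenvalue $p_o>0$, and an isotypic projector of the symmetric group. The numbers $q_o=p_o\operatorname{Tr}P_o$ sum to one.

By Schur–Weyl duality, $\nu=(b+1)^{d^2}$ bounds both the number of labels $o$ and the multiplicity of each irreducible representation. If $f_o$ is the dimension of the representation belonging to $o$, then $\operatorname{Tr}P_o\le\nu f_o$. The operator $X_j^{\otimes b}P_o$ commutes with permutations, so each of its nonzero singular values has multiplicity at least $f_o$. For $j\in\mathcal J$ this gives
$$\|X_j^{\otimes b}P_o\|_\infty^2\le\theta^{2b}/f_o\le\nu\,\theta^{2b}\,p_o/q_o.\tag{S5}$$

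Fix $b$, independently of $n$, so that $\theta^b\nu\sqrt{2\nu}\le1/4$. Define
$$K_{0,o}=P_o,\qquad K_{j,o}=\frac{\sqrt{q_o/p_o}}{\nu\theta^b}\,P_o\,(X_j^\dagger)^{\otimes b}\quad(j\in\mathcal J).$$
By (S5), $\sum_oK_{j,o}^\dagger K_{j,o}\le\mathbb 1$ for every $j\in\{0\}\cup\mathcal J$. The operators $K_o=\sum_j|j\rangle\langle j|\otimes K_{j,o}$ therefore become an instrument after adding one outcome, on which we reject.

*The protocol.* First let $n=bl$. For an outcome string $\mathbf o=(o_1,\dots,o_l)$, write $p_{\mathbf o}$, $q_{\mathbf o}$ and $P_{\mathbf o}$ for the corresponding products. Call $\mathbf o$ typical if
$$q_{\mathbf o}\ge(2\nu)^{-l}\quad\text{and}\quad p_{\mathbf o}\ge e^{-n(S+\Delta)}.$$
For typical strings, $\lambda_{\mathbf o}:=(\nu\theta^b)^lq_{\mathbf o}^{-1/2}\le4^{-l}$.

Prepare a control register in the state proportional to
$$|0\rangle+2^{-l}N^{-1/2}\sum_{j\in\mathcal J}|j\rangle .$$
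Apply the instrument to the control and each block in turn, discarding the block afterwards. Accept if $\mathbf o$ is typical and a final measurement finds the control in the state proportional to
$$|0\rangle-2^{l}\lambda_{\mathbf o}N^{-1/2}\sum_{j\in\mathcal J}|j\rangle .$$
Storing the control and one block takes dimension at most $(N+1)d^b=O(n)$.

*Type II error.* Up to a normalising factor of at most one, the Kraus operator for acceptance with outcome $\mathbf o$ is
$$P_{\mathbf o}-\frac{\lambda_{\mathbf o}}N\sum_{j\in\mathcal J}\bigotimes_{i=1}^lK_{j,o_i}=p_{\mathbf o}^{-1/2}P_{\mathbf o}V^\dagger .$$
The resulting test thus satisfies $T\le e^{n(S+\Delta)}VV^\dagger$. By (S4), $\beta(T)\le e^{-n(r+\Delta)}$.

*Type I error.* Both control states are within trace distance $2^{-l}$ of $|0\rangle$. Replacing them by $|0\rangle$ changes the acceptance probability by at most $2\cdot2^{-l}$. After this replacement, on input $\rho^{\otimes n}$, the string $\mathbf o$ has distribution $q_{\mathbf o}$ and is accepted exactly when it is typical. The first typicality condition fails with probability at most $\nu^l(2\nu)^{-l}=2^{-l}$. The second fails with exponentially small probability, by Hoeffding's inequality.

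For general $n$, ignore the last $n\bmod b$ copies. Axiom 3 and the slack $\Delta$ cover the loss. ∎

### B. The memory lower bound

Divide $n=km$ copies into $k$ consecutive segments of length $m$. Let $Q$ project onto the vectors that are symmetric within each segment. Then $\operatorname{Tr}Q\le(m+1)^{kL}$.

**Proposition S1 (Vectors of low Schmidt rank).** *There are $L,c_0,C_0>0$, depending only on $\mu$, such that the following holds for all large $m$. If $v=Qv$ has Schmidt rank at most $c_0n$ across each cut between consecutive segments, then*
$$|\langle v|\psi^{\otimes n}\rangle|\le e^{-c_0n}\|v\|+e^{C_0n}\,\|\Pi_n(2\mu Ln)\,v\| .$$

*Proof.* Let $\Lambda$ be as in Lemma S5, and set
$$\kappa=\frac{\mu^2}{50k},\qquad s_j=(2k\Lambda j)^2,\qquad R_j=\Lambda\sqrt{s_j}=2k\Lambda^2j .$$
Since the harmonic series diverges, there is $J$ with $\sum_{j=1}^J\kappa/(kR_j)>1$. Put
$$L=\lceil R_J\rceil,\qquad C_0=2s_J,\qquad c_0=\frac{\kappa^3}{k^3R_J^2}.$$
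Note that $L\ge k$ and $c_0\le1/k$. Suppose a unit vector $v$ violates the claim. Then
$$|\langle v|\psi^{\otimes n}\rangle|>e^{-c_0n},\qquad\|\Pi_n(2\mu Ln)v\|<e^{-C_0n}.\tag{S6}$$

*Step 1: choosing a tilt.* Define
$$U(t)=\frac1n\ln\|e^{-tG}v\|,\qquad v_t=e^{-nU(t)}e^{-tG}v .$$
The function $U$ is smooth and convex, with $U(0)=0$ and $-1\le U'\le0$.

Comparing a sum with an integral gives $\langle\psi|G|\psi\rangle\le(1+L/k)/(L+1)\le2/k$. Since $e^{2u}\le1+7u$ on $[0,1]$, we get $\|e^G\psi\|\le e^{7/k}$. By (S6) and Cauchy–Schwarz, $e^{-c_0n}<e^{nU(1)}e^{7n/k}$. Convexity now gives
$$U'(t)\ge U(1)\ge-8/k\qquad(t\ge1).\tag{S7}$$

The intervals $[s_j-kR_j,\,s_j+kR_j]$ are disjoint, and $U'$ increases by at most one in total. So for some $j\le J$ it increases by at most $\kappa/(kR_j)$ on the $j$-th interval. Writing $s=s_j$ and $R=R_j$, we obtain
$$U(s+\zeta)\le U(s)+U'(s)\zeta+\kappa\qquad(|\zeta|\le kR).\tag{S8}$$
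Also $kR\le s/2$.

*Step 2: choosing a product vector.* The operator $Q/\operatorname{Tr}Q$ is the average of $\bigotimes_j|a_j\rangle\langle a_j|^{\otimes m}$ over independent Haar-random unit vectors $a_j$. Since $v_s=Qv_s$, some $a=a_1\otimes\dots\otimes a_k$ satisfies
$$|\langle v_s|a^{\otimes m}\rangle|^2\ge1/\operatorname{Tr}Q.\tag{S9}$$
Here each factor $a$ occupies one copy from each segment.

By (S7), $\|e^Gv_s\|=e^{n(U(s-1)-U(s))}\le e^{8m}$. Using $e^{-2u}\le1-0.8u$ on $[0,1]$ for each $a_j$, we find
$$|\langle v_s|a^{\otimes m}\rangle|^2\le\|e^Gv_s\|^2\,\|e^{-G}a\|^{2m}\le e^{16m-0.8m\langle a|G|a\rangle}.$$
With (S9), this gives $\langle a|G|a\rangle\le21$ for large $m$.

High levels have $g>1/e$, so the expected number of high entries in $a$ is below $60$. By Markov's inequality, the strings that are not good have total weight at most $60/(\mu k-2)\le\mu^2$. Apply Lemma S5 to the good part of $a$, and use Markov's inequality again. With the random variables of (S3), the event
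$$\mathcal E=\{\operatorname{dist}(a(\vartheta),\mathcal W_{s+\zeta})\le3\mu\}$$
has probability at least $1/2$.

*Step 3: using the Schmidt rank.* Consider the entire function on $\mathbb C^k$
$$P(u)=e^{-mU'(s)\sum_ju_j}\,\big\langle v_s\big|(e^{-u_1G}a_1\otimes\dots\otimes e^{-u_kG}a_k)^{\otimes m}\big\rangle ,$$
and let $M_h(u)=\max_{\|w\|_\infty\le h}\ln|P(u+w)|$.

Fix $u$ and $l\le k$. Add a variable $x$ to the first $l$ coordinates of $u$, and a variable $y$ to the others. By the rank assumption, the resulting function of $(x,y)$ is a sum of at most $c_0n$ products of a function of $x$ and a function of $y$. For $l=k$ this is trivial.

Apply Lemma S4 with radius $\kappa/k$, and then maximise over a polydisc of base points. For every $h\ge0$ we get
$$M_h(u)\le\mathbb E\,M_{h+\kappa/k}\big(u+(\underbrace{z_l,\dots,z_l}_{l},\bar z_l,\dots,\bar z_l)\big)+\frac{c_0n\,k^2R^2}{\kappa^2}.$$
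The last term is at most $\kappa n/k$. Chaining these inequalities for $l=1,\dots,k$ and using (S9) yields
$$-\tfrac12\ln\operatorname{Tr}Q\le\ln|P(0)|\le\mathbb E\,M_\kappa(\omega)+\kappa n.\tag{S10}$$

*Step 4: bounding $M_\kappa(\omega)$.* Let $t=s+\zeta\in[s/2,3s/2]$ and $\|w\|_\infty\le\kappa$. Let $\hat a$ be the normalisation of $a'=(\bigotimes_je^{-w_jG})\,a(\vartheta)$. Then $\|a'\|^m\le e^{\kappa n}$ and $\|\hat a-a(\vartheta)\|\le2(e^{k\kappa}-1)\le\mu$. The scalar prefactor in $P(\omega+w)$ has modulus at most $e^{-nU'(s)\zeta+\kappa n}$. Therefore (S8) gives
$$|P(\omega+w)|\le e^{3\kappa n}\,|\langle v_t|\hat a^{\otimes m}\rangle|\le e^{3\kappa n}.\tag{S11}$$

On $\mathcal E$, the component of $\hat a$ orthogonal to $\mathcal W_t$ has squared norm at most $16\mu^2\le\mu/2$. Expand $\hat a^{\otimes m}$ according to $\mathcal W_t\oplus\mathcal W_t^\perp$. Let $\phi$ collect the terms with at most $\mu m$ factors in $\mathcal W_t^\perp$. Then $\|\phi\|\le1$, and Hoeffding's inequality gives $\|\hat a^{\otimes m}-\phi\|\le e^{-\mu^2m/4}$.

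By (S2), the vector $e^{-tG}\phi$ lies in $\mathcal V_n(2\mu Ln)$. Its norm is at most one. Using (S6) and $U(t)\ge-t$, we get
$$|\langle v_t|\phi\rangle|=e^{-nU(t)}|\langle v|e^{-tG}\phi\rangle|\le e^{(t-C_0)n}\le e^{-n}.$$
Hence $|\langle v_t|\hat a^{\otimes m}\rangle|\le2e^{-\mu^2m/4}$ on $\mathcal E$, uniformly in $w$.

Combining this with (S10) and (S11), for large $m$ we have
$$-\tfrac12\ln\operatorname{Tr}Q\le4\kappa n+\tfrac12\ln2-\tfrac18\mu^2m=\tfrac12\ln2-0.045\,\mu^2m .$$
This is impossible for large $m$, because $\operatorname{Tr}Q$ grows polynomially. ∎

*Proof of Theorem 2.* Take $\mu=\min\{\eta/7,1/32\}$, the constants of Proposition S1, and the theory (S1). The radius $Z$ will be chosen last. Put $c=\min\{c_0/2,\ \mu/(2k)\}$.

Let $T$ be the test performed by a $(cn,cn)$-tester. Refine all its instruments into Kraus operators, and measure the final memory in a basis. This gives $T=\sum_i|v_i\rangle\langle v_i|$, with one term per accepting history. At each batch boundary, $\langle v_i|$ depends on the earlier copies only through a linear map into the memory. So $v_i$ has Schmidt rank at most $cn$ across that boundary.

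Choose batch boundaries $0=t_0<\dots<t_k=n$ with $|t_j-jn/k|\le cn$. From each interval $(t_{j-1},t_j]$ select $m=\lceil(1-\mu)n/k\rceil$ copies. At most $\mu n$ copies remain, and $n/2\le km\le n$. Let $u_i$ be obtained from $v_i$ by contracting the remaining copies with $\langle\psi|$ and then applying $Q$. Neither step increases the Schmidt ranks across the chosen cuts, which are thus at most $c_0km$.

Since $T\le\mathbb 1$, we have $\sum_i\|u_i\|^2\le\operatorname{Tr}Q$. The projector $Q$ commutes with $\Pi_{km}(\cdot)$, so (S2) gives
$$\sum_i\|\Pi_{km}(2\mu Lkm)u_i\|^2\le\operatorname{Tr}T\,\Pi_n(3\mu Ln).$$
Apply Proposition S1 to each $u_i$, square, and sum:
$$e^{-cn}\le1-\alpha(T)\le2e^{-c_0n}\operatorname{Tr}Q+2e^{2C_0n}\operatorname{Tr}T\,\Pi_n(3\mu Ln).$$
For large $n$, the first term on the right is at most $e^{-cn}/2$. Lemma S3(ii) then yields
$$\beta(T)\ge\tfrac14\,e^{-(c+2C_0)n}\,d^{-2n}\,Z^{-6\mu Ln}.$$

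Thus $-\frac1n\ln\beta(T)\le6\mu L\ln Z+C_1$, with $C_1$ independent of $Z$. By Lemma S3(iii), $D^\infty(\psi\|\mathcal F)\ge L\ln Z-\ln2$. Since $6\mu<\eta$, any sufficiently large $Z$ proves the theorem. ∎

### C. Sample complexity

*Proof of Theorem 3.* For (i), apply Theorem 1 with $D^\infty(\rho\|\mathcal F)/(1+\eta)<r<D^\infty(\rho\|\mathcal F)$ and $n=\lceil\ln(1/\delta)/r\rceil$.

For (ii), let $\lambda\in(0,1)$ be the least eigenvalue of $\sigma_0$. Any test with $\alpha\le\varepsilon$ has $\beta\ge\lambda^n\operatorname{Tr}T\ge\lambda^n(1-\varepsilon)$. For small $\delta$, the condition $\beta\le\delta$ therefore forces $n\ge c''\ln(1/\delta)$ with a constant $c''>0$. Taking $c'=cc''$ ensures $B\le cn$. Theorem 2 then gives $\delta\ge e^{-\eta nD^\infty(\psi\|\mathcal F)}$. ∎

## S.III. Technical lemmas

**Lemma S2 (An analytic disc through $\sqrt\rho$).** *Assume the Brandão–Plenio axioms and let $r<D^\infty(\rho\|\mathcal F)$. There are $\theta\in(0,1)$ and a matrix polynomial $X(z)$ with $X(0)=\sqrt\rho$ such that every $z$ with $|z|=1$ satisfies*
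$$\|X(z)\|_2\le\theta\qquad\text{or}\qquad\gamma(X(z))^2\le e^{-(r+S)}.$$

*Proof.* Expanding $(X+Y)^{\otimes n}$ and using Axioms 3 and 5 gives
$$\|(X+Y)^{\otimes n}\|_{\mathcal F}\le\sum_j\binom nj\gamma(X)^j\|Y\|_\infty^{n-j}.$$
Hence $\gamma(X+Y)\le\gamma(X)+\|Y\|_\infty$, and $\gamma$ is continuous. It is also absolutely homogeneous, and $\gamma(X)\ge\|\sigma_0^{1/2}X\|_2$.

Choose $\Delta>0$ with $r+2\Delta<D^\infty(\rho\|\mathcal F)$, and take the tests $T_n$ of (F1) at rate $r+2\Delta$. Let $\Gamma_n$ be the spectral projector of $\rho^{\otimes n}$ for eigenvalues at most $e^{-n(S-\Delta)}$. Put $V_n=T_n\sqrt\rho^{\,\otimes n}\Gamma_n$. Then
$$\|\sqrt\rho^{\,\otimes n}-V_n\|_2\le\sqrt{\alpha(T_n)}+\sqrt{\operatorname{Tr}\rho^{\otimes n}(\mathbb 1-\Gamma_n)},\qquad V_nV_n^\dagger\le e^{-n(S-\Delta)}T_n .$$
By (F1) and Hoeffding's inequality, there is $\theta_1\in(0,1)$ such that, for large $n$,
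$$\|\sqrt\rho^{\,\otimes n}-V_n\|_2\le\theta_1^n,\qquad\|V_n\|_{\mathcal F}\le\theta_2^n,\qquad\theta_2:=e^{-(r+S+\Delta)/2}.\tag{S12}$$
The set $K=\{\|X\|_2\le\theta_1\}\cup\{\gamma(X)\le\theta_2\}$ is compact, connected and invariant under phases. We verify the remaining hypothesis of (F2) at the point $\sqrt\rho$.

Let $\|\cdot\|_*$ be dual to $\|\cdot\|_{\mathcal F}$ under the pairing $\operatorname{Tr}AV$. Its unit ball is the convex hull of the operators $Y\sigma^{1/2}$ with $\|Y\|_2\le1$ and $\sigma$ free. By Axioms 4 and 5, it is submultiplicative under tensor products and invariant under permuting the copies.

A homogeneous polynomial of degree $n$ in the entries of $X$ can be written as $p(X)=\operatorname{Tr}A_pX^{\otimes n}$ for a unique permutation-invariant $A_p$. Set $\|p\|_*=\|A_p\|_*$. Since $A_{pq}$ is the permutation average of $A_p\otimes A_q$, this norm is submultiplicative. Summing it over homogeneous parts and completing gives a commutative unital Banach algebra.

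A character of this algebra acts on polynomials as evaluation at some matrix $X$. Characters are contractive, so $|\operatorname{Tr}AX^{\otimes n}|\le\|A\|_*$ for all $n$ and $A$. This means $\gamma(X)\le1$. Gelfand's spectral radius formula gives, for homogeneous $p$,
$$\lim_{l\to\infty}\|A_{p^l}\|_*^{1/l}\le\max_{\gamma(X)\le1}|p(X)| .$$
The same argument for the Hilbert–Schmidt norm gives $\lim_l\|A_{p^l}\|_2^{1/l}\le\max_{\|X\|_2\le1}|p(X)|$.

If $p$ has degree $j\ge1$, then (S12) implies, for large $l$,
$$|p(\sqrt\rho)|^l\le\theta_1^{jl}\|A_{p^l}\|_2+\theta_2^{jl}\|A_{p^l}\|_* .$$
Taking $l$-th roots gives $|p(\sqrt\rho)|\le\max_K|p|$.

For a general polynomial $p$, averaging over phases bounds each homogeneous part on $K$ by $\max_K|p|$. Thus $|p(\sqrt\rho)|\le(1+\deg p)\max_K|p|$. Applying this to powers of $p$ removes the prefactor.

Now (F2) supplies discs centred at $\sqrt\rho$ whose boundaries are arbitrarily close to $K$. Dilating them and truncating their Taylor series makes them polynomial without moving the centre. Choose $\theta\in(\theta_1,1)$. Since $\gamma$ is Lipschitz and $\theta_2^2<e^{-(r+S)}$, a sufficiently close disc has the stated property. ∎

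**Lemma S3 (Properties of the example).** *The theory (S1) has the following properties.*

*(i) It obeys the Brandão–Plenio axioms.*

*(ii) For all $n$ and $w\ge0$, some $\sigma\in\mathcal F_n$ satisfies $\sigma\ge d^{-2n}Z^{-2w}\,\Pi_n(w)$.*

*(iii) $D^\infty(\psi\|\mathcal F)\ge L\ln Z-\ln2$.*

*Proof.* (i) Axioms 1, 3, 4 and 5 are immediate from (S1). Since $\langle0|\chi_z\rangle=1$, the state $(1-t)|0\rangle\langle0|+t\mathbb 1/d$ is free for small $t>0$.

(ii) Let $\xi\in\mathcal V_n(w)$ be a unit vector. Contracting the copies in $A$ with $\langle\chi_{\bar z}|$ gives a vector-valued polynomial in $z$ of degree at most $w$. Its norm is at most $d^{n/2}$ on $|z|=1$. By the maximum principle outside the unit disc, its norm is at most $d^{n/2}Z^w$ on $|z|=Z$. Put $t=d^{-n}Z^{-2w}$. The left side of (S1) is then at most $2$ for the state
$$\sigma=(1-t)\,|0\rangle\langle0|^{\otimes n}+t\,\Pi_n(w)/\operatorname{Tr}\Pi_n(w).$$
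This state is therefore free, and it satisfies the stated bound.

(iii) Let $e_w=\sum_{x_1+\dots+x_n=w}|x\rangle$, so that $\chi_z^{\otimes n}=\sum_wz^we_w$. Averaging (S1) over the circle gives $\sum_wZ^{2w}\langle e_w|\sigma|e_w\rangle\le2^n$ for every free $\sigma$.

For $\lambda<L/2$, let $T$ project onto the span of the $e_w$ with $w\ge\lambda n$. These vectors are orthogonal and have norm at least one, so $\beta(T)\le2^nZ^{-2\lambda n}$. The law of large numbers gives $\alpha(T)\to0$. By data processing, $D(\psi^{\otimes n}\|\sigma)\ge(1-\alpha(T))\ln(1/\beta(T))-\ln2$ for every free $\sigma$. Divide by $n$, let $n\to\infty$, and then let $\lambda\to L/2$. ∎

For a holomorphic function $P(x,y)$, the restriction $\ln|P(z,z)|$ is subharmonic. This fails for $\ln|P(z,\bar z)|$, as $P=e^{-Mxy}$ with $M>0$ shows. The next lemma bounds the failure in terms of the rank of $P$, with no reference to its growth.

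**Lemma S4 (Mean-value inequality for kernels of finite rank).** *Let $P(x,y)=\sum_{i=1}^Bf_i(x)g_i(y)$ with $f_i,g_i$ entire. Let $z$ be uniform on the disc $|z|\le R$. For every radius $h>0$,*
$$\ln|P(0,0)|\le\mathbb E\max_{|x-z|\le h,\ |y-\bar z|\le h}\ln|P(x,y)|+\frac{BR^2}{h^2}.$$

*Proof.* By rescaling we may take $h=1$, and we may assume $P(0,0)\ne0$. Define $\tau_0=1$ and
$$\tau_j=\det\left(\frac{\partial_x^p\partial_y^qP}{p!\,q!}\right)_{0\le p,q<j}.$$
Then $\tau_1=P$, and $\tau_{B+1}=0$ by the rank assumption. The Desnanot–Jacobi identity, applied to the last two rows and columns, gives the Toda equation
$$\tau_j\,\partial_x\partial_y\tau_j-\partial_x\tau_j\,\partial_y\tau_j=j^2\,\tau_{j+1}\tau_{j-1}.\tag{S13}$$

Consider the continuous function with values in $[-\infty,\infty)$ given by
$$u(z)=\max_{1\le j\le B}\frac1j\ln|\tau_j(z,\bar z)| .$$
Suppose that $u(z_0)$ is finite and is attained at the index $j$. At $(z_0,\bar z_0)$ we have $|\tau_{j\pm1}|\le e^{(j\pm1)u(z_0)}$, including in the cases $j=1$ and $j=B$. Hence $|\tau_{j+1}\tau_{j-1}|\le|\tau_j|^2$ there. By (S13), at $z_0$,
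$$\partial_z\partial_{\bar z}\,\frac1j\ln|\tau_j(z,\bar z)|=j\operatorname{Re}\frac{\tau_{j+1}\tau_{j-1}}{\tau_j^2}\ge-B .$$

So $u+2B|z|^2$ is touched from below at $z_0$ by a function that is smooth and subharmonic near $z_0$. It therefore satisfies the sub-mean-value inequality on small circles around $z_0$. The same is trivially true where $u=-\infty$. Thus $u+2B|z|^2$ is subharmonic. Since $\mathbb E|z|^2=R^2/2$,
$$\ln|P(0,0)|\le u(0)\le\mathbb E\,u(z)+BR^2 .$$

Finally, $|\tau_j|^{1/j}$ is at most the Hilbert–Schmidt norm of the matrix defining $\tau_j$. Its entries are Taylor coefficients of $P$. By Parseval's identity, this norm is at most the maximum of $|P|$ on the unit bidisc around $(z,\bar z)$. ∎

**Lemma S5 (Dephased vectors are close to $\mathcal W_t$).** *In the setting of Section S.I.C, there is $\Lambda\ge1$, depending only on $\mu$, with the following property. Let $s\ge4k^2\Lambda^2$, $R=\Lambda\sqrt s$ and $L\ge R$. If $a\in\mathcal H^{\otimes k}$ is supported on good strings and $\|a\|\le1$, then*
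$$\mathbb E\operatorname{dist}\big(a(\vartheta),\mathcal W_{s+\zeta}\big)\le\mu .$$

*Proof.* Take $\Lambda\ge k^{5/2}$, and put $t=s+\zeta\in[s/2,3s/2]$. The integer $N=\lfloor L/\sqrt{k^5s}\rfloor$ is positive and satisfies
$$kN\le\frac Lk,\qquad\frac1N\le\frac L{RN}\le\lambda:=\frac{2k^{5/2}}\Lambda.\tag{S14}$$

*An element of $\mathcal W_t$.* For a good string $x$, let $I(x)=(i_1,i_2,\dots)$ list its middle positions in order of increasing level, breaking ties by position. For $1\le h\le N$, define the Laughlin-type factor
$$\Phi_{I,h}(y)=\prod_{p<q}\Big(1-(y_{i_p}/y_{i_q})^h\Big).$$
Multiplication by $\Phi_{I(x),h}$ changes each middle exponent by at most $kN\le L/k$. So $y^x\Phi_{I(x),h}$ is a vector in $\mathcal H^{\otimes k}$.

Substitute $y_i=z$ for $i\in A$. If $A$ contains two middle positions, the result is zero. Otherwise the middle, low and high positions contribute at most $L$, $L$ and $(\mu k-2)L$ to the degree in $z$. Therefore $y^x\Phi_{I(x),h}\in\mathcal V_k(\mu kL)$, and
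$$b=e^{tG}\sum_xa(\vartheta)_x\,e^{-tG(x)}\,\frac1N\sum_{h=1}^Ny^x\Phi_{I(x),h}\ \in\ \mathcal W_t .$$

Expand the products. The constant terms sum to $a(\vartheta)$. Every other term is indexed by a list $I$ and a nonempty set $E$ of pairs $p<q$. It shifts strings along the integer vector $f=\sum_{(p,q)\in E}(\mathbf e_{i_p}-\mathbf e_{i_q})$, where the $\mathbf e_i$ are the coordinate vectors. We have $|f_j|\le k$, and $f\ne0$ because the smallest $p$ occurring in $E$ gives a positive entry. Thus
$$b-a(\vartheta)=\sum_{I,E}(-1)^{|E|}b_{I,E},\qquad b_{I,E}=\frac1N\sum_{h=1}^N\ \sum_{x:\,I(x)=I}a(\vartheta)_x\,w_{x,h}\,|x+hf\rangle,$$
where $w_{x,h}=e^{t(G(x+hf)-G(x))}$. The number of pairs $(I,E)$ is bounded in terms of $k$ alone.

*The weights are bounded.* Since $g'$ is increasing, the ordering of $I(x)$ gives $\sum_jf_jg'(x_j)\le0$. Also $g''\le k^2/L^2$ on $[0,L]$. By Taylor's theorem,
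$$G(x+hf)-G(x)\le\frac{k^2}{2L^2}\,N^2k^3\le\frac1{2s}.$$
Hence $w_{x,h}\le e^{3/4}<\sqrt5$. These weights depend on the random variables only through their real parts.

*The cross terms average out.* In $\|b_{I,E}\|^2$, the term $(x,h)$ pairs with $(x',h')$ only if $x'=x+(h-h')f$. Put $D_j=g(x_j)-g(x'_j)$. By (S3), the random phase of such a pair is
$$\exp\Big(i\sum_j\vartheta_jD_j\Big)=\exp\Big(i\sum_{l=1}^k\Theta_l\operatorname{Im}z_l\Big),\qquad\Theta_l=\sum_{j\le l}D_j-\sum_{j>l}D_j .$$
We have $2D_l=\Theta_l-\Theta_{l-1}$ and $\Theta_0=-\Theta_k$. Since $g'\ge e^{-k}/L$ and $f\neq0$, some $l\in\{1,\dots,k\}$ satisfies $|\Theta_l|\ge e^{-k}|h-h'|/L$.

Condition on all the real parts. The variables $\operatorname{Im}z_l$ are then independent and uniform on $[-H_l,H_l]$, where $H_l=\sqrt{R^2-(\operatorname{Re}z_l)^2}$. For $h\ne h'$, the conditional mean of the phase has modulus at most
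$$\min\{1,(|\Theta_l|H_l)^{-1}\}\le(|\Theta_l|H_l)^{-1/2}.$$
Direct integration gives $\mathbb E\,H_l^{-1}=4/(\pi R)$. By Jensen's inequality, the last bound therefore has mean at most $\sqrt{2e^kL/(R|h-h'|)}$.

For fixed $h,h'$, Cauchy–Schwarz gives $\sum_x|a_x||a_{x'}|\le1$. Moreover, $N^{-2}\sum_{h\ne h'}|h-h'|^{-1/2}\le4/\sqrt N$. Using (S14), we conclude that
$$\mathbb E\|b_{I,E}\|^2\le5\left(\frac1N+4\sqrt{\frac{2e^kL}{RN}}\right)\le5\left(\lambda+4\sqrt{2e^k\lambda}\right).$$
The right side does not depend on $s$, $L$ or $a$, and it tends to zero as $\Lambda\to\infty$. Summing over $(I,E)$ gives $\mathbb E\|b-a(\vartheta)\|\le\mu$ once $\Lambda$ is large enough. ∎
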